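\documentclass[technote]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\di}{\mathrm{diag}}
\newcommand{\tG}{\mathcal{G}}
\newcommand{\tM}{\mathcal{M}}
\newcommand{\tR}{\mathcal{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof and a Correction of an LMI Criterion for Robust Consensus under Sector-Bounded Relative States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the criterion of Nguyen, Narikiyo and Kawanishi for robust consensus of identical linear agents that exchange relative states through componentwise sector-bounded channels on a connected undirected graph. First, the inputs and outputs of the channels are expanded in one eigenbasis of the edge Laplacian. Next, the linear matrix inequality (LMI) of the criterion is evaluated on each mode, and the results are added. This yields global exponential consensus for both forms of the criterion at once. As in the original proofs, the LMI variable $Z$ is taken to be $X\Psi X$ with $\Psi$ positive definite and diagonal. The printed statements ask only for $Z\succeq X\Psi X$, and two exact examples show that they are false in that form.
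\end{abstract}

\section{Introduction}

A multi-agent system (MAS) reaches consensus when its agents, each using only data from its neighbors, approach a common trajectory. For identical linear agents with linear couplings, diagonalizing the graph Laplacian reduces this question to systems of the size of one agent \cite{Pecora,Fax}. Real channels saturate or have uncertain gains, which differ from edge to edge, and then the modes no longer decouple.

The edge Laplacian \cite{ZM} is a natural tool for such problems. Sector-bounded couplings between integrators were studied with it in \cite{ZB}. In another direction, \cite{ZTS} obtained LMI conditions for Lur'e networks, where the nonlinearity is inside the agents.

General linear agents with sector-bounded edges were treated by Nguyen, Narikiyo and Kawanishi \cite{NNK}. Their main result, Theorem~2 together with its variant Theorem~3, computes a consensus gain from two LMIs at the extreme non-zero Laplacian eigenvalues. Its proof first constructs a reduced MAS, using the Laplacian pseudoinverse, a spectral lemma from \cite{Nguyen}, two matched diagonalizations and an equivalence theorem. It then forms a matrix inequality for the whole network and takes a Schur complement. The result is quadratic in the eigenvalues, so it is regrouped and made affine by a second Schur complement.

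The companion paper \cite{NNKinput} handles input constraints with the same pair of Schur complements. Later, \cite{ZLX} obtained a criterion with two LMIs for Lur'e agents with sector-bounded edges, by the S-lemma and LMI techniques. The recent paper \cite{Su} gives edgewise dissipativity conditions of a different kind for heterogeneous agents. We compare our proof with that of \cite{NNK}, which is the only proof of this particular criterion known to us.\footnote{All statements about \cite{NNK} refer to its arXiv version. Our description of \cite{ZLX} rests on its abstract.}

This note makes two contributions. The first is a {\it direct proof} of the criterion. The Lyapunov function, the sector multiplier and the interpolation between extreme eigenvalues are those of \cite{NNK}. The saving comes from {\it rotating the channel outputs together with the relative states}, instead of eliminating the outputs. A single mode need not satisfy the sector condition, but the sum of the sector forms is unchanged by the rotation, and only this sum is needed. No pseudoinverse, reduced MAS, network-size matrix inequality or Schur complement enters the consensus proof. Adding dissipation inequalities is a classical idea \cite{Willems}, and small LMIs are used in a similar spirit in distributed optimization \cite{SVL}.

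The second contribution is a {\it correction}. The proofs in \cite{NNK} define the variable $Z$ by an equality that is missing from the printed theorems. We prove the criterion with that equality and with no other added hypothesis. Without it both theorems are false, as Section~\ref{examples} shows.

Throughout, $\otimes$ is the Kronecker product, $\sym(A)=A+A^T$, $\mathbf{1}_N$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. Inequalities between symmetric matrices are in the semidefinite order, and $\kappa(X)$ is the ratio of the largest to the smallest eigenvalue of $X\succ0$.

\section{Problem Description}

The MAS has $N\ge2$ agents
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb{R}^n,\ u_i\in\mathbb{R}^m,
\end{equation}
which communicate over a connected undirected graph $\tG$ with $M$ edges. Let $E\in\mathbb{R}^{N\times M}$ be an oriented incidence matrix of $\tG$. The Laplacian $L=EE^T$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $L_e=E^TE$ is the edge Laplacian. It is further assumed in \cite{NNK} that $(A,B)$ is stabilizable and that $A$ has no eigenvalue with positive real part. Our proof uses neither assumption, and our examples satisfy both.

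\begin{defi}
A solution of (\ref{agent}) reaches consensus if $x_i(t)-x_j(t)\to0$ as $t\to\infty$ for all $i,j$.
\end{defi}

Stack the states and inputs into $x$ and $u$, and put $z=(E^T\otimes I_n)x$. The block $z_j\in\mathbb{R}^n$ is the relative state across edge $j$. Since $\tG$ is connected, consensus is equivalent to $z(t)\to0$.

\begin{itemize}
\item {\bf Channels:} Edge $j$ delivers the vector $v_j$ with components $v_{j,k}=\phi_{j,k}(z_{j,k})$, $k=1,\dots,n$. Each $\phi_{j,k}$ is continuous and satisfies
\begin{equation}\label{sector}
(\phi_{j,k}(r)-\sigma_{k,1}r)(\phi_{j,k}(r)-\sigma_{k,2}r)\le0
\end{equation}
for all $r\in\mathbb{R}$, with given slopes $\sigma_{k,1}<\sigma_{k,2}$. We write $v=\Phi(z)$ and $\Sigma_i=\di\{\sigma_{1,i},\dots,\sigma_{n,i}\}$, $i=1,2$.
\item {\bf Design problem:} Choose $K\in\mathbb{R}^{m\times n}$ so that
\begin{equation}\label{law}
u=(E\otimes K)\Phi(z)
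\end{equation}
produces consensus for all such channels and all initial states.
\end{itemize}

The closed-loop vector field is continuous and, by (\ref{sector}), grows at most linearly. Hence solutions exist and extend to all $t\ge0$. Their uniqueness will not be needed. Along each of them $z$ stays in $\tR=\mathrm{range}(E^T\otimes I_n)$ and obeys
\begin{equation}\label{edge}
\dot z=(I_M\otimes A)z+(L_e\otimes BK)v,\qquad v=\Phi(z).
\end{equation}

\section{Consensus Analysis and Design}

\subsection{Edge Dynamics in Modal Coordinates}

Let $q_1,\dots,q_M$ be an orthonormal eigenbasis of $L_e$, with eigenvalues $\mu_1,\dots,\mu_M$. For a solution of (\ref{edge}) in $\tR$, define
$$\xi_l=(q_l^T\otimes I_n)z,\qquad \eta_l=(q_l^T\otimes I_n)v.$$

\begin{lem}\label{modes}
The modes have three properties.
\begin{itemize}
\item[(i)] $\dot\xi_l=A\xi_l+\mu_lBK\eta_l$.
\item[(ii)] For each $l$, either $\xi_l=0$ or $\mu_l\in[\lambda_2,\lambda_N]$.
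\item[(iii)] $\sum_l f(\xi_l,\eta_l)=\sum_j f(z_j,v_j)$ for every quadratic form $f$ on $\mathbb{R}^{2n}$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
For (i), multiply (\ref{edge}) by $q_l^T\otimes I_n$. For (ii), if $Eq_l=0$ then $\xi_l=0$ because $z\in\tR$. Otherwise $Eq_l$ is an eigenvector of $L$ with eigenvalue $\mu_l=\|Eq_l\|^2>0$. For (iii), substitute $(\xi_l,\eta_l)=\sum_j(q_l)_j\,(z_j,v_j)$ and use $\sum_lq_lq_l^T=I_M$.
\end{IEEEproof}

\subsection{Robust Consensus Controller Synthesis}

For symmetric $X,Z\in\mathbb{R}^{n\times n}$, $Y\in\mathbb{R}^{m\times n}$ and $\epsilon>0$, let $\tM(\lambda)$ denote the matrix of \cite{NNK},
$$
\begin{bmatrix}
\sym(AX+\lambda BY\Sigma_2)+\epsilon X & \lambda BY+(\Sigma_1-\Sigma_2)Z\\
(\lambda BY+(\Sigma_1-\Sigma_2)Z)^T & -2Z
\end{bmatrix}.
$$
Theorem~2 of \cite{NNK} takes $X$ diagonal. Theorem~3 allows any $X\succ0$ when $\Sigma_1,\Sigma_2$ are multiples of $I_n$. In both cases $X$ commutes with $\Sigma_1$ and $\Sigma_2$, so one statement covers the two.

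\begin{thm}\label{main}
Let $\epsilon>0$, let $X\succ0$ commute with $\Sigma_1$ and $\Sigma_2$, and let $Z=X\Psi X$ with $\Psi\succ0$ diagonal. Suppose that
\begin{equation}\label{lmi}
\tM(\lambda_2)\preceq0,\qquad \tM(\lambda_N)\preceq0,
\end{equation}
and set $K=YX^{-1}$. Then, for all channels satisfying (\ref{sector}), every solution of (\ref{edge}) in $\tR$ satisfies
\begin{equation}\label{rate}
\|z(t)\|\le\sqrt{\kappa(X)}\,e^{-\epsilon t/2}\|z(0)\|,\qquad t\ge0.
\end{equation}
In particular, the controller (\ref{law}) brings the MAS (\ref{agent}) to consensus from every initial state.
\end{thm}

\begin{IEEEproof}
Put $P=X^{-1}$ and
$$s(\xi,\eta)=(\eta-\Sigma_1\xi)^T\Psi(\eta-\Sigma_2\xi).$$
Since $\Psi$ is diagonal and positive, (\ref{sector}) gives $s(z_j,v_j)\le0$ on every edge.

As $\tM$ is affine in $\lambda$, (\ref{lmi}) gives $\tM(\lambda)\preceq0$ on $[\lambda_2,\lambda_N]$. Take any $\xi,\eta\in\mathbb{R}^n$, put $h=\eta-\Sigma_2\xi$, and evaluate the quadratic form of $\tM(\lambda)$ at $(P\xi,Ph)$. Since $P$ commutes with $\Sigma_1,\Sigma_2$, while $YP=K$ and $PZP=\Psi$, the result is
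\begin{multline*}
2\xi^TP\big(A\xi+\lambda BK(\Sigma_2\xi+h)\big)+\epsilon\xi^TP\xi\\
-2\big(h+(\Sigma_2-\Sigma_1)\xi\big)^T\Psi h\le0.
\end{multline*}
That is, for $\lambda\in[\lambda_2,\lambda_N]$,
\begin{equation}\label{diss}
2\xi^TP(A\xi+\lambda BK\eta)+\epsilon\xi^TP\xi\le2s(\xi,\eta).
\end{equation}
If $\xi=0$, then (\ref{diss}) reads $0\le2\eta^T\Psi\eta$ and holds for every $\lambda$. By Lemma~\ref{modes}(ii), it therefore holds at each $(\xi_l,\eta_l,\mu_l)$.

Let $V=\sum_jz_j^TPz_j=\sum_l\xi_l^TP\xi_l$. Adding (\ref{diss}) over the modes and using Lemma~\ref{modes}(i) and (iii), we obtain
$$
\dot V+\epsilon V\le2\sum_{l=1}^Ms(\xi_l,\eta_l)=2\sum_{j=1}^Ms(z_j,v_j)\le0.
$$
Thus $V(t)\le e^{-\epsilon t}V(0)$, which implies (\ref{rate}).
\end{IEEEproof}

The remarks below relate Theorem~\ref{main} to the wording of \cite{NNK}.

\begin{rem}\label{meaning}
The proofs of Theorems~2 and~3 in \cite{NNK} set $Z=\frac12X\Psi X$, written $\frac12X^2\Psi$ for diagonal $X$. Since $\Psi$ is free, this is our hypothesis after renaming $\Psi/2$ as $\Psi$. The printed statements instead impose only
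\begin{equation}\label{relaxed}
\begin{bmatrix}Z&X\\X&\Psi^{-1}\end{bmatrix}\succeq0,
\quad\text{that is,}\quad Z\succeq X\Psi X.
\end{equation}
They also list $Z$ as $m\times m$, although the blocks of $\tM$ force it to be $n\times n$. Every $Z\succ0$ satisfies (\ref{relaxed}) for small $\Psi$, so (\ref{relaxed}) loses the structure of $Z$.

For diagonal $X$, the correction is simply to require $Z\succ0$ to be diagonal, and for fixed $\epsilon$ the design remains an LMI problem. For general $X$, the condition that $X^{-1}ZX^{-1}$ be diagonal is nonlinear, and we make no claim of convexity.
\end{rem}

\begin{rem}
Diagonality of $\Psi$ was used only to obtain $s(z_j,v_j)\le0$. Hence the same proof applies to an arbitrary solution of the printed LMIs, with $\Psi$ replaced by $X^{-1}ZX^{-1}\succ0$ in the definition of $s$. It gives (\ref{rate}) for those channels that satisfy $s(z_j,v_j)\le0$ with this weight.
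\end{rem}

\begin{rem}
In \cite{NNK} the conclusion is also phrased as robust stabilization of a transformed MAS, and this is contained in (\ref{rate}). Let $\Gamma=\di\{\lambda_2,\dots,\lambda_N\}$, let $V_2$ have orthonormal columns with $LV_2=V_2\Gamma$, and put $U_2=E^TV_2\Gamma^{-1/2}$. Then $U_2^TU_2=I_{N-1}$ and $L_eU_2=U_2\Gamma$. As $E$ has rank $N-1$, the map $\tilde z_2\mapsto z=(U_2\otimes I_n)\tilde z_2$ is an isometry onto $\tR$. In these coordinates (\ref{edge}) becomes
$$\dot{\tilde z}_2=(I_{N-1}\otimes A)\tilde z_2+(\Gamma U_2^T\otimes BK)\Phi(z),$$
which is the closed-loop transformed MAS of \cite{NNK}. Under the hypotheses of Theorem~\ref{main}, it is therefore globally exponentially stable.
\end{rem}

\section{Numerical Examples}\label{examples}

All data below are exact and can be checked by hand.

\subsection{Consensus of Integrators}

Take three scalar integrators ($A=0$, $B=1$) on a triangle, so that $\lambda_2=\lambda_3=3$, and let $\Sigma_1=1$, $\Sigma_2=2$. The choice $X=1$, $Y=-1$, $Z=\Psi=3$, $\epsilon=6$ gives
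$$\tM(3)=-6\begin{bmatrix}1&1\\1&1\end{bmatrix}\preceq0.$$
Theorem~\ref{main} yields $\|z(t)\|\le e^{-3t}\|z(0)\|$ with $K=-1$. Equality holds for $\Phi(z)=z$, so the exponent in (\ref{rate}) cannot be improved in general.

\subsection{Failure of the Printed Conditions}

Take two agents joined by one edge, so that $z=x_1-x_2$ and $\lambda_2=\lambda_N=2$. Let $n=m=2$, $B=X=\Psi=I_2$, $\epsilon=1$, and
$$
Y=\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad
Z=\begin{bmatrix}3&-1\\-1&3\end{bmatrix}.
$$
Then $Z\succ I_2$, so (\ref{relaxed}) holds. Consider two choices of the remaining data:
\begin{align*}
\text{(a)}\quad&A=\begin{bmatrix}-1&1\\1&-1\end{bmatrix},&&
\begin{aligned}\Sigma_1&=\di\{-1,0\},\\ \Sigma_2&=\di\{0,1\};\end{aligned}\\
\text{(b)}\quad&A=\begin{bmatrix}-3&1\\-1&-1\end{bmatrix},&&
\Sigma_1=0,\quad\Sigma_2=I_2.
\end{align*}
The eigenvalues of $A$ are $0,-2$ in (a) and $-2,-2$ in (b), and $(A,B)$ is controllable. In both cases
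$$\Sigma_2-\Sigma_1=I_2,\qquad A+2Y\Sigma_2=\begin{bmatrix}-1&-1\\1&-3\end{bmatrix},$$
and consequently
$$
-\tM(2)=\begin{bmatrix}1&0&1&1\\0&5&-3&5\\1&-3&6&-2\\1&5&-2&6\end{bmatrix}.
$$
The quadratic form of this matrix at $(a,b,c,d)$ equals
$$(a+c+d)^2+(b+c+d)^2+4(b-c+d)^2,$$
so (\ref{lmi}) holds. Thus (a) meets every printed hypothesis of \cite[Theorem~2]{NNK}, and (b) meets every printed hypothesis of \cite[Theorem~3]{NNK}.

In (a), the channel $\Phi=0$ satisfies (\ref{sector}). Then $u=0$, and $x_1=\mathbf{1}_2$, $x_2=0$ is an equilibrium. Hence no gain $K$ at all achieves robust consensus.

In (b), the channel $\Phi(z)=\di\{1,0\}z$ satisfies (\ref{sector}). With the prescribed gain $K=YX^{-1}=Y$, equation (\ref{edge}) reads
$$\dot z=\big(A+2Y\di\{1,0\}\big)z=\begin{bmatrix}-1&1\\1&-1\end{bmatrix}z.$$
It has the constant solution $z=\mathbf{1}_2$, so consensus fails again.

\section{Conclusion}

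For identical linear agents on a connected undirected graph with sector-bounded channels, the criterion of \cite{NNK} follows from two observations, provided that $Z$ keeps the meaning it has in the original proofs. First, the LMI is a dissipation inequality for one mode of the edge Laplacian. Second, an orthogonal change of edge coordinates preserves both the Lyapunov function and the sum of the sector forms. The examples show that the resulting decay rate can be attained, and that $Z=X\Psi X$ cannot be relaxed to $Z\succeq X\Psi X$.

\end{document}
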